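# On the maximal open domains of pseudoconvexity of the sum of two linear fractional functions: a first order proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cambini and Martein which lists the maximal open domains of pseudoconvexity of the sum of two linear fractional functions with positive, non-proportional denominators. One algebraic identity yields all the sufficient conditions, and the necessary conditions come from the sign of a product of two linear forms. No Hessian matrix, second order characterization of pseudoconvexity or Charnes-Cooper transformation is used. The sum of a linear and a linear fractional function is covered as a special case.

**KeyWords** fractional programming, pseudoconvexity, sum of ratios.

**Mathematics Subject Classification** 26B25, 90C32.

## 1 Introduction

Sums of linear ratios occur as objective functions in bond portfolio selection [12], cluster analysis [13] and many other models (see the survey [11]). Already with two ratios, a local minimum need not be global, and methods of global optimization have been developed for these problems [2, 10]. It is therefore useful to know the convex sets on which such a sum is pseudoconvex, since on them every local minimum is global.

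Pseudoconvexity of the sum of a linear and a linear fractional function on its whole domain was characterized in [3], and the sum of two ratios was studied in [6] (see also the monograph [5]). The maximal open domains were determined by Cambini and Martein [4, Theorem 4.1]. Their proof makes one ratio linear by means of the Charnes-Cooper transformation, which preserves pseudoconvexity [7]. It then applies a second order characterization of pseudoconvexity, examines the Hessian matrix in each configuration of the coefficients, and transforms the resulting domains back.

In this paper we derive that theorem from the definition of pseudoconvexity. To each linear relation among the numerators and denominators we attach two affine functions $V$ and $W$. The five cases of the theorem turn out to be instances of one condition: $V$ and $W$ are nonnegative and do not vanish together. The only result we quote is Farkas' lemma, and it is needed only for a supplementary clause of the theorem. We assume that the denominators are not proportional. This hypothesis is tacit in [4] and cannot be omitted (Remark 4.2).

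The classification itself belongs to [4], and two of our steps have classical antecedents. Identity (2.2) extends to two ratios the proportionality between the increment and the directional derivative of a pseudolinear function [8]. The first step in the proof of Theorem 3.2 is the tangent hyperplane condition of Arrow and Enthoven [1], obtained here without differentiating twice. We have not found the pairs $(V,W)$ or the key identity (3.1) in earlier work.

## 2 Statement of the problem

Let
$$M(x)=m^Tx+m_0,\quad P(x)=p^Tx+p_0,\quad Q(x)=q^Tx+q_0,\quad B(x)=b^Tx+b_0$$
be affine functions on $\mathbb R^n$. We study
$$h=\frac MP+\frac QB\qquad\text{on}\qquad H=\{x\in\mathbb R^n: P(x)>0,\ B(x)>0\},$$
and we assume throughout that $H\ne\emptyset$. The function $h$ is *pseudoconvex* on a convex set $S\subseteq H$ if
$$x,y\in S,\quad \nabla h(x)^T(y-x)\ge 0\quad\Longrightarrow\quad h(y)\ge h(x).$$

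**Definition 2.1** *A **pair** of $h$ is a couple $(V,W)$ of affine functions such that, for some $\lambda,\mu,\varepsilon,\nu\in\mathbb R$,*
$$V=\lambda M+\varepsilon P=\mu Q+\nu B,\qquad W=\lambda P+\mu B. \tag{2.1}$$
*The pair is **admissible** at $x$ if $V(x)$ and $W(x)$ are nonnegative and not both zero.*

Replace $M,P$ by $\bar M=(M-cP)/k$ and $\bar P=P/k$, where $c\in\mathbb R$ and $k>0$. This leaves $H$ unchanged and alters $h$ by a constant. It also leaves the pairs unchanged, because
$$\lambda M+\varepsilon P=k\lambda\bar M+k(\varepsilon+c\lambda)\bar P,\qquad \lambda P=k\lambda\bar P .$$
The same holds for $Q,B$. Hence, given $x\in H$, we may *normalize at $x$*, that is, assume
$$M(x)=Q(x)=0,\qquad P(x)=B(x)=1.$$
The functions $G=M+Q$ and $T=B-P$ then vanish at $x$, and
$$h(x)=0,\qquad \nabla h(x)^T(y-x)=G(y),\qquad PB\,h=PG+MT. \tag{2.2}$$

## 3 Pseudoconvexity and admissible pairs

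The following theorem contains all the sufficient conditions we shall need.

**Theorem 3.1** *If some pair is admissible at every point of a convex set $S\subseteq H$, then $h$ is pseudoconvex on $S$.*

*Proof* Normalize at $x\in S$. Evaluating (2.1) at $x$ gives $\varepsilon=\nu=V(x)$ and $\lambda+\mu=W(x)$. Thus (2.1) yields
$$W(x)M=\mu G+V(x)T,\qquad W=W(x)P+\mu T .$$
Multiplying the last identity in (2.2) by $W(x)$ and substituting, we obtain
$$W(x)\,PB\,h=WG+V(x)\,T^2. \tag{3.1}$$
Let $y\in S$ and $G(y)\ge0$. We must show that $h(y)\ge 0$. Both terms on the right of (3.1) are nonnegative at $y$, which settles the case $W(x)>0$. If $W(x)=0$, then $V(x)>0$ and (3.1) forces $T(y)=0$. In that case $h(y)=G(y)/B(y)\ge0$ by (2.2). □

On open sets there is a pointwise converse.

**Theorem 3.2** *If $h$ is pseudoconvex on an open convex set $S\subseteq H$, then at each $x\in S$ some pair is admissible.*

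*Proof* Normalize at $x$ and take $x$ as the origin, so that $M,G,T$ are linear forms. On $S\cap\ker G$, pseudoconvexity gives $h\ge 0$, hence $MT\ge0$ by (2.2). Since $S$ is a neighbourhood of the origin, homogeneity gives $MT\ge0$ on all of $\ker G$.

The image of $\ker G$ under $(M,T)$ is therefore a subspace of $\mathbb R^2$ on which the product of the coordinates is nonnegative. Such a subspace lies in the line spanned by a nonzero vector $(\xi,\eta)$ with $\xi,\eta\ge 0$. So $\eta M-\xi T$ vanishes on $\ker G$, and $\eta M-\xi T=\mu G$ for some $\mu\in\mathbb R$. With $\lambda=\eta-\mu$, this reads
$$\lambda M+\xi P=\mu Q+\xi B .$$
The corresponding pair has $V(x)=\xi$ and $W(x)=\eta$. □

## 4 Sum of two linear fractional functions

It remains to list the pairs. As in [4], let $p_0\ne0$, and put
$$\hat m=p_0m-m_0p,\qquad \hat q=p_0q-q_0p,\qquad \hat b=p_0b-b_0p .$$
The condition $\hat b\neq0$ means that $B$ is not a multiple of $P$. Whenever $\hat q=\gamma\hat b$, we write $\kappa=(q_0-\gamma b_0)/p_0$.

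**Theorem 4.1** (Cambini and Martein [4]) *Assume $H\neq\emptyset$, $p_0\ne0$ and $\hat b\ne0$. In each of the following cases, $h$ is pseudoconvex on every convex subset of each of the domains indicated.*

*i) $\hat m=\alpha\hat b$ with $\alpha\ge0$. The domain is $H$.*

*ii) $\hat q=\gamma\hat b$ with $\kappa\ge0$. The domain is $H$.*

*iii) $\hat m=\alpha\hat b$ and $\hat q=\gamma\hat b$ with $\alpha<0$, $\kappa<0$. Setting $t=\sqrt{\kappa/\alpha}$, the domains are*
$$H\cap\{B-tP>0\}\qquad\text{and}\qquad H\cap\{B-tP<0\}.$$

*iv) $\operatorname{rank}[\hat m,\hat b]=2$ and $\hat q=\beta\hat m+\delta\hat b$ with $\beta>0$. The domain is*
$$H\cap\{Q-\delta B>0\}.$$

*v) $\operatorname{rank}[\hat m,\hat b]=2$ and $\hat q=\beta\hat m+\delta\hat b$ with $\beta<0$. The domains are*
$$H\cap\{Q-\delta B>0,\ B+\beta P>0\}\qquad\text{and}\qquad H\cap\{Q-\delta B<0,\ B+\beta P<0\}.$$

*Conversely, if $h$ is pseudoconvex on a nonempty open convex set $S\subseteq H$, then one of these cases occurs and $S$ is contained in one of its domains.*

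*Furthermore, in case iv), $h$ is pseudoconvex on $H$ if and only if there exist $\lambda_1,\lambda_2\ge0$ such that*
$$\beta\hat m=-\lambda_1p+\lambda_2\hat b,\qquad \frac{q_0-\delta b_0-\lambda_1-\lambda_2b_0}{p_0}\ge0. \tag{4.1}$$

*Proof* For an affine function $F$, put $\hat F=p_0\nabla F-F(0)p$. The map $F\mapsto\hat F$ is linear, and $\hat F=0$ if and only if $F$ is a multiple of $P$, namely $F=(F(0)/p_0)P$. In particular, $\hat q=\gamma\hat b$ gives $Q-\gamma B=\kappa P$. By (2.1), the pairs are exactly
$$(V,W)=(\mu Q+\nu B,\ \lambda P+\mu B),\qquad\text{where}\quad \lambda\hat m=\mu\hat q+\nu\hat b. \tag{4.2}$$

*Sufficiency.* Formula (4.2) provides the following pairs.

| case | $(\lambda,\mu,\nu)$ | $V$ | $W$ |
|---|---|---|---|
| i) | $(1,0,\alpha)$ | $\alpha B$ | $P$ |
| ii) | $(0,1,-\gamma)$ | $\kappa P$ | $B$ |
| iii) | $(-t,1,-\gamma-\alpha t)$ | $-\alpha t\,(B-tP)$ | $B-tP$ |
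| iv), v) | $(\beta,1,-\delta)$ | $Q-\delta B$ | $B+\beta P$ |

On each domain in the statement, either $(V,W)$ is admissible throughout or $(-V,-W)$ is. Theorem 3.1 applies.

*Necessity.* Let $h$ be pseudoconvex on a nonempty open convex set $S\subseteq H$. By Theorem 3.2 there is a nonzero pair, so $\operatorname{rank}[\hat m,\hat q,\hat b]$ is $1$ or $2$.

- *The rank is 1.* Then $\hat m=\alpha\hat b$ and $\hat q=\gamma\hat b$, so one of i), ii), iii) occurs. Only iii) requires an argument. By (4.2), every pair has the form $(\lambda\alpha B+\mu\kappa P,\ \lambda P+\mu B)$. At a point where $B=tP$, the equality $\kappa=\alpha t^2$ gives $V=\alpha t\,W$. Since $\alpha t<0$, no pair is admissible there. By Theorem 3.2, $B-tP$ has no zero in $S$, and so it has constant sign on $S$.

- *The rank is 2.* By (4.2), all pairs are multiples of any one nonzero pair $(V,W)$. Theorem 3.2 then gives $VW\ge0$ and $V+W\ne0$ on $S$. As $S$ is connected, $V$ and $W$ are both nonnegative throughout $S$ or both nonpositive throughout $S$.

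  If $\hat m=\alpha\hat b$, take $(V,W)=(\alpha B,P)$. Then $\alpha\ge0$, which is i).

  Otherwise $\hat m,\hat b$ are independent and $\hat q=\beta\hat m+\delta\hat b$. Take $(V,W)=(Q-\delta B,\ B+\beta P)$. If $\beta=0$, this pair is $(\kappa P,B)$ with $\gamma=\delta$. Then $\kappa\ge0$, which is ii).

  If $\beta\ne0$, neither $V$ nor $W$ is identically zero, because $\hat V=\beta\hat m$ and $\hat W=\hat b$. A nonzero affine function that does not change sign on an open set has no zero in it. Hence $V,W$ are both positive on $S$ or both negative on $S$. For $\beta<0$ this is v). For $\beta>0$ we have $W>0$ on $H$, and this is iv).

*The last assertion.* We use the affine Farkas lemma [14, Corollary 7.1h]: an affine function which is nonnegative on a nonempty polyhedron $\{F_1\ge0,\dots,F_k\ge0\}$, with $F_i$ affine, is a nonnegative combination of $1,F_1,\dots,F_k$.

In case iv), we have shown that $h$ is pseudoconvex on $H$ if and only if $V=Q-\delta B$ is positive on $H$. Since $V\not\equiv0$, this is equivalent to $V\ge0$ on the closure $\{P\ge0,\ B\ge0\}$ of $H$, and thus to
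$$V=\lambda_1+\lambda_2B+\lambda_3P\qquad\text{for some }\lambda_1,\lambda_2,\lambda_3\ge0 .$$
As $\hat V=\beta\hat m$ and $\hat 1=-p$, the equality in (4.1) says that $V-\lambda_1-\lambda_2B$ is a multiple $\lambda_3P$ of $P$. Evaluating at the origin shows that the inequality in (4.1) says $\lambda_3\ge0$. □

Combining the necessity statement with the table and Theorem 3.1, we can merge the five cases into one.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, $h$ is pseudoconvex on a nonempty open convex set $S\subseteq H$ if and only if some pair is admissible at every point of $S$.*

**Remark 4.1** In the notation of [4, Theorem 4.1],
$$t=h_0^*,\qquad Q-\delta B=v^Tx+v_0,\qquad B+\beta P=v^{*T}x+v_0^*.$$
The expression for $v$ given there is equivalent to $\hat V=\beta\hat m$, and our conditions (4.1) are (4.14) and (4.15) of [4]. For the first domain of iii) and of v), [4] omits the inequality $B>0$, which follows from the others.

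**Remark 4.2** If $\hat b=0$, then $(P,0)$ is a pair, so the linear fractional function $h$ is pseudoconvex on all of $H$ by Theorem 3.1. However, none of i)–v) need hold, as is seen by taking $M=x_1$, $Q=x_2$, $P=B=x_1+x_2+1$. The necessity statement therefore requires $\hat b\ne0$, which corresponds to the assumption $d\neq0$ in [4, Section 3].

**Remark 4.3** We have not assumed $p\ne0$. For
$$f(x)=a^Tx+\frac{c^Tx+c_0}{d^Tx+d_0},\qquad d\ne0,$$
take $P\equiv1$. Then $\hat m=a$, $\hat q=c$, $\hat b=d$, and Theorem 4.1 gives [4, Theorem 3.3]. The domains of pseudoconcavity are obtained by applying Theorem 4.1 to $-h$, whose pairs are the couples $(-V,W)$.

## 5 Examples

A pair can often be read directly from the two ratios. In both examples, $H=\{x\in\mathbb R^2: x_1>-1,\ x_2>-1\}$.

**Example 5.1** Let
$$h(x_1,x_2)=\frac{x_1}{x_2+1}+\frac{x_2}{x_1+1}.$$
Here $M+P=Q+B=x_1+x_2+1$, and case iv) occurs with $\beta=1$, $\delta=-1$. The maximal open domain of pseudoconvexity is $H\cap\{x_1+x_2+1>0\}$. Since $W=P+B$ is positive on $H$, Theorem 3.1 also gives pseudoconvexity on the larger, non-open set $H\cap\{x_1+x_2+1\ge0\}$.

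**Example 5.2** Let
$$h(x_1,x_2)=\frac{x_1}{x_2+1}+\frac{-x_2}{x_1+1}.$$
Now $V=-M-P=Q-B=-(x_1+x_2+1)$ and $W=B-P=x_1-x_2$, and case v) occurs with $\beta=-1$, $\delta=1$. There are two maximal open domains, both nonempty:
$$H\cap\{x_1+x_2+1<0,\ x_1>x_2\}\qquad\text{and}\qquad H\cap\{x_1+x_2+1>0,\ x_1<x_2\}.$$
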